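# Joint State Sensing and Communication: All Tradeoff Curves for Markov States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends a message to a receiver that knows the channel state, and it estimates that state from generalized feedback. For i.i.d. states, Kobayashi, Caire, and Kramer gave a single-letter formula for the capacity-distortion tradeoff. We determine which tradeoffs occur when the states form a stationary, irreducible, aperiodic Markov chain that the input does not influence. For finite alphabets and rational parameters, they are exactly the nonnegative, continuous, concave, nondecreasing, eventually constant functions that a program can approximate from below. Each occurs with a first-order chain whose past and future are independent across a gap of one symbol. If the order of the chain is unrestricted, one fixed channel with four inputs, two outputs, nine states, perfect feedback, and Hamming distortion produces every nonzero such curve after a shift and scaling of the axes. Examples include power laws and a tradeoff with a dense set of corners, which has no single-letter formula over finite alphabets.

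## I. Introduction

A transmitter that uses one waveform for radar and for data must weigh sensing accuracy against rate. Kobayashi, Caire, and Kramer [1] quantified this tension for a memoryless channel whose i.i.d. states are known at the receiver. The largest rate at distortion $D$ is

$$C(D)=\max_{P_X:\ \mathbb E[d(S,\hat S)]\le D} I(X;Y|S). \tag{1}$$

This function is concave and nondecreasing, and a modified Blahut-Arimoto algorithm evaluates it. Targets and fading are usually correlated in time, however, and the extension to channels with memory is listed as an open direction in [2].

Several works have taken up this extension. General formulas involving a limit in the blocklength appear in [3], [4]; see [7] for feedback capacity without sensing. Open-loop encoders with Markov states are treated in [5], and a tracking model in [6]. These works do not say what the resulting curves can look like, or whether a finite formula exists when the memory is short.

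The closest negative results concern capacity alone. Elkouss and Pérez-García [8] showed that no algorithm approximates the capacity of all finite-state channels. Feedback capacity is likewise not a computable function of real channel parameters [9]. Douglas and Mghirbi (as reported in [10, Sec. 1]) used the channels of [8] to realize every lower semicomputable number in $[0,1]$ as a capacity, and Wydaeghe [10] characterized the capacities of Gaussian networks in the same terms. We remark that the input in [8] drives the state, which can then stay frozen for arbitrarily long. In the current work the input has no effect on the state, the state can forget its past in two steps, and an entire curve is prescribed.

We show that, apart from elementary conditions, the concavity and monotonicity found in [1] are all that survives one step of memory. Our contributions are as follows.

1. We characterize the capacity-distortion tradeoffs of finite-alphabet systems with rational parameters and Markov states, and we realize each of them exactly with a one-dependent chain;
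2. we realize each nonzero tradeoff, up to a shift and scaling, on one small channel with perfect feedback, using chains of higher order;
3. we show that, in contrast, formula (1) applied to blocks of length $n$ has error $O(1/n)$ above the minimum distortion if some input reveals the state.

The state alphabet in 1) and the Markov order in 2) depend on the curve and are large. Both constructions use zero transition probabilities and feedback with noiseless components. We make no claim of this kind for strictly positive models.

Several ingredients are borrowed. Encoding Diophantine equations in weighted automata is classical [11], and amplification by repeated rounds goes back to Freivalds [12]. The hold and reset letters, and a link that is either noiseless or useless, come from [8]. Our random relabeling and our use of additive shares adapt ideas from oblivious transfer [13], [14].

Section II gives the model. Section III characterizes the tradeoffs, and Section IV treats the fixed channel. Section V discusses numerical evaluation, and Section VI gives examples.

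## II. System Model

We use the model of [1] with a more general state process. The input, output, feedback, and state in slot $i$ are $X_i$, $Y_i$, $Z_i$, and $S_i$. Their joint distribution with the uniform message $W$ is

$$P(w)\,P_{S^n}(s^n)\prod_{i=1}^n P(x_i|w,z^{i-1})\,P_{YZ|XS}(y_i,z_i|x_i,s_i). \tag{2}$$

A code of length $n$ has

1. an encoder $x_i=\phi_i(w,z^{i-1})$;
2. a decoder $\hat w=g(y^n,s^n)$;
3. an estimator that maps $(x^n,z^n)$ to $\hat s^n$.

Its distortion is $\frac1n\sum_i\mathbb E[d(S_i,\hat S_i)]$, where $0\le d\le d_{\max}$. A pair $(R,D)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code has rate at least $R-\epsilon$, error probability at most $\epsilon$, and distortion at most $D+\epsilon$. The achievable pairs form a closed set. We write $D_{\min}$ for the least achievable distortion and $C(D)$ for the largest achievable rate at $D\ge D_{\min}$. Logarithms are binary.

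**Definition 1.** A *Markov system* is a model (2) with finite alphabets in which the states form a stationary, irreducible, aperiodic Markov chain of finite order. The transition probabilities, $P_{YZ|XS}$, and $d$ are rational. The chain is *one-dependent* if $(S_j)_{j<i}$ is independent of $(S_j)_{j>i}$ for every $i$.

**Definition 2.** Let $D_0\ge0$. A function $f:[D_0,\infty)\to[0,\infty)$ is *admissible* if

1. it is continuous, concave, nondecreasing, and eventually constant;
2. some program lists exactly the rational pairs $(R,D)$ with $D>D_0$ and $R<f(D)$, where $R$ may be negative.

The second condition holds whenever $D_0$ and $f$ are computable. It is weaker than computability, since it asks only for approximations from one side.

## III. Capacity-Distortion Tradeoffs

This section identifies all tradeoffs of Markov systems. We state the result, prove three lemmas, and then give the construction with its converse and achievability proofs.

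**Theorem 1.** *For a function $f$ on $[D_0,\infty)$, the following are equivalent:*

*a) $f$ is admissible;*

*b) some Markov system has $D_{\min}=D_0$ and $C=f$;*

*c) some Markov system with a first-order, one-dependent chain has $D_{\min}=D_0$ and $C=f$.*

Clearly c) implies b). The first lemma shows that b) implies a).

A *strategy* $T$ of length $n$ is a tuple of maps $z^{i-1}\mapsto x_i$ for $i\le n$. Applying (1) to blocks gives

$$C_n(D)=\frac1n\max_{P_T} I(T;Y^n|S^n). \tag{3}$$

Here $T$ is independent of the states, and the best estimator based on $(T,Z^n)$ must have distortion at most $D$. We set $C_n(D)=-\infty$ if no $P_T$ is feasible.

**Lemma 1.** *The tradeoff of a Markov system is admissible. For $D>D_{\min}$ we have $C_n(D)\le C(D)$ and $C_n(D)\to C(D)$.*

*Proof.* By stationarity, two codes used one after the other keep their error probabilities and distortions. The achievable set is therefore convex as well as closed. Hence $C$ is concave, nondecreasing, and continuous on $[D_{\min},\infty)$. It is constant for $D\ge d_{\max}$.

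Fix $n$ and $P_T$, and draw codewords whose letters are i.i.d. strategies. Successive state blocks form a stationary ergodic sequence. The transmitted codeword is thus jointly typical with the states and outputs with high probability. The packing lemma [15, Lemma 3.1] allows any distribution of the received sequence, so rates below $\frac1nI(T;Y^n|S^n)$ are reliable. By stationarity, the expected distortion of a codeword is the average of the distortions of its letters, and this average concentrates. So the rate and distortion of $P_T$ are achievable together.

Conversely, the message in a code of length $n$ selects a strategy $T$ with a rational pmf. Fano's inequality gives $nR\le I(T;Y^n|S^n)+n\epsilon_n$ with $\epsilon_n\to0$. With the continuity of $C$, this proves convergence.

It also shows that $D>D_{\min}$ and $R<C(D)$ hold if and only if some $n$ and some rational $P_T$ have distortion below $D$ and $I(T;Y^n|S^n)>nR$. A program can search for these strict inequalities. ∎

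It remains to show that a) implies c). Call $K\subset[0,1]^2$ *enumerable* if it is compact and convex, has nonempty interior, and some program lists exactly its rational interior points. For such a set, fix a rational interior point $o$ and an integer $\kappa\ge1$ such that

$$(1-\beta)o+\beta r\in K\quad\text{for all } r\in[0,1]^2,\ \ 0\le\beta\le\tfrac1{\kappa+1}. \tag{4}$$

An *automaton* has a finite set $\mathcal Q$ of nodes, a rational initial pmf, and a rational stochastic matrix $P_a$ for each letter $a$ of a finite alphabet. Our automaton has one node for each corner $\gamma\in\{0,1\}^2$. Put $\psi(\gamma)=\gamma$ on these four nodes and $\psi=o$ on all others. Let $\Psi(\mathbf a)$ be the mean of $\psi$ after the word $\mathbf a$ has been read.

**Lemma 2.** *For every enumerable $K$ there is an automaton whose points $\Psi(\mathbf a)$ form a dense subset of $K$.*

*Proof.* The Davis-Putnam-Robinson-Matiyasevich theorem [16] states that every set of tuples of nonnegative integers that a program can list is a projection of the set of nonnegative integer zeros of an integer polynomial. Index the first four coordinates of $v\in\mathbb N^\ell$ by the corners, and put

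$$\sigma(v)=\sum_\gamma v_\gamma,\qquad r(v)=\frac1{\sigma(v)}\sum_\gamma v_\gamma\,\gamma .$$

The theorem gives $\ell$ and an integer polynomial $p$ such that every zero $v\in\mathbb N^\ell$ has $\sigma(v)>0$, and $r(v)$ ranges over the rational interior points of $K$ as $v$ ranges over the zeros. Write

$$\kappa\,\sigma\,p^2=G-F,$$

where $F$ and $G$ have nonnegative integer coefficients and $F$ has a positive constant term.

*Weights.* To a list $v^1,\dots,v^m$ assign

$$\omega_F=\prod_jF(v^j),\qquad \omega_o=\prod_jG(v^j),\qquad \omega_\gamma=\sum_j v^j_\gamma\prod_{i\ne j}F(v^i),$$

and the mean

$$\mu=\frac{\omega_o\,o+\sum_\gamma\omega_\gamma\,\gamma}{\omega_o+\sum_\gamma\omega_\gamma}.$$

Divide all weights by $\omega_F$. Then $\mu$ is the average of the points $r(v^j)$ with weights $t_j=\sigma(v^j)/F(v^j)$ and of the point $o$ with weight

$$\prod_j\big(1+\kappa t_j\,p(v^j)^2\big)\ \ge\ \kappa\sum_{j:\,p(v^j)\ne0}t_j. \tag{5}$$

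If $p(v^j)=0$, then $r(v^j)\in K$. By (5), each other point can be merged with $\kappa$ times its own weight of $o$, and the result lies in $K$ by (4). Hence $\mu\in K$ for every list.

If the list consists of $m$ copies of one zero $v$, the weight of $o$ is $1$ and the weight of $r(v)$ grows linearly in $m$. Then $\mu\to r(v)$, so the means are dense in $K$.

*Registers.* Use the letters $1,\dots,\ell$ and a letter $\mathsf{next}$. Each segment of a word that ends in $\mathsf{next}$ appends its vector of letter counts to the list. Let $v$ be the counts in the unfinished segment. Keep one register for each product of one of the six weights with a monomial in $v$ of degree at most $\max(1,\deg F,\deg G)$.

The letter $i$ replaces $v_i$ by $v_i+1$. The letter $\mathsf{next}$ performs the simultaneous update

$$\omega_F\leftarrow\omega_FF(v),\quad \omega_o\leftarrow\omega_oG(v),\quad \omega_\gamma\leftarrow\omega_\gamma F(v)+\omega_Fv_\gamma,\quad v\leftarrow0 .$$

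Each letter thus multiplies the row vector of registers by a nonnegative integer matrix. Initially the registers $\omega_F$ and $\omega_o$ equal $1$ and all others vanish.

*Automaton.* Take one node per register, a waiting node, and five absorbing nodes named by the corners and by $o$. The initial pmf is uniform on the registers $\omega_F$ and $\omega_o$. Multiply all matrices by one rational $\eta>0$ that makes them substochastic. Send the missing probability to the waiting node, which these letters fix.

A further letter $\mathsf{end}$ sends the register $\omega_\gamma$ to the node $\gamma$ and the register $\omega_o$ to the node $o$. From every other nonabsorbing node it restarts with the initial pmf.

A round of $s$ letters followed by $\mathsf{end}$ causes absorption at $\gamma$ or $o$ with probability $\frac12\eta^s\omega_\gamma$ or $\frac12\eta^s\omega_o$, and otherwise restarts. Given absorption in that round, the mean of $\psi$ is $\mu$. So every $\Psi(\mathbf a)$ is a convex combination of $o$ and such means, and it lies in $K$. Since $\omega_o\ge1$, repeating one round drives $\Psi$ to the mean of that round. ∎

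The transmitter cannot drive an automaton through the state. We therefore let it carry the current node itself, in encrypted form.

Embed $\mathcal Q$ in a set of $2^h$ *labels*, identified with $\{0,1\}^h$, where $2^h-1\ge(\kappa+1)|\mathcal Q|$. The new labels have $\psi=o$ and are fixed by all letters above. Add a letter $\mathsf{hold}$ that fixes every label, and a letter $\mathsf{reset}$ that draws a node from the initial pmf. For each integer $j$, draw independently

- a uniform permutation $\pi_j$ of the labels;
- a table $\delta_j$ with independent entries $\delta_j(\lambda,a)\sim P_a(\lambda,\cdot)$;
- a pair $\nu_j$ of independent bits with mean $o$;
- a uniform *target* $\theta_j=(\theta_{j,1},\theta_{j,2})\in\{0,1\}^2$.

Then

$$V_j=(\pi_{j-1},\pi_j,\delta_j,\nu_j,\theta_j) \tag{6}$$

is a stationary, first-order, one-dependent Markov chain. It has rational transition probabilities and is irreducible and aperiodic on its support.

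A *query* $u=(\tau,a)$ consists of a *token* $\tau\in\{0,1\}^h$ and a letter. At time $j$ it produces the label

$$\Lambda_j=\delta_j\big(\pi_{j-1}^{-1}(\tau),a\big).$$

The *error* $E_j\in\{0,1\}^2$ equals $\gamma$ if $\Lambda_j$ is the corner node $\gamma$, and it equals $\nu_j$ otherwise. The *answer* is

$$\big(\pi_j(\Lambda_j),\ \theta_j\oplus E_j\big)\in\{0,1\}^{h+2}. \tag{7}$$

We call its two parts the new token and the *hint*. The error and the answer are functions of $(u,V_j)$.

An *observer* makes one query at each time $j=1,\dots,n$. The query may depend on earlier answers and on a seed that is independent of the chain.

**Lemma 3.** *The following statements hold.*

*a) For every observer, the answers are i.i.d. uniform and independent of the seed.*

*b) For every observer and every $j$, the conditional mean of $E_j$ given the seed and all $n$ answers lies in $K$.*

*c) For a dense set of points $e\in K$, some observer without a seed has $\frac1n\sum_{j\le n}E_j\to e$ almost surely.*

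*Proof.* Fix the seed, and condition on all labels, errors, and answers before time $j$. The permutation $\pi_{j-1}$ has so far been used only to form the last token. It is therefore uniform subject to its value at $\Lambda_{j-1}$.

If the observer presents that token, then $\pi_{j-1}^{-1}(\tau)=\Lambda_{j-1}$. If it presents any other token, then $\pi_{j-1}^{-1}(\tau)$ is uniform on the other labels. For $j=1$ it is uniform on all labels. Given also $\Lambda_j$ and $E_j$, the answer is uniform because $\pi_j$ and $\theta_j$ are fresh.

The joint pmf of labels, errors, and answers is thus

$$2^{-n(h+2)}\prod_{j=1}^nQ_j(\lambda_j|\lambda_{j-1})\,P(e_j|\lambda_j). \tag{8}$$

Here $Q_j$ is a stochastic matrix determined by the earlier answers, $Q_1$ does not depend on $\lambda_0$, and $P(\cdot|\lambda)$ has mean $\psi(\lambda)$. Summing over labels and errors proves a).

Given all answers, (8) shows that the labels form a Markov chain with matrices $Q_j$. Let $i\le j$ be the last time at which the observer used $\mathsf{reset}$ or did not present its last token, counting $i=1$ as such a time. If the letter at time $i$ is $\mathsf{reset}$, the mean of $E_j$ is $\Psi(\mathbf a)$ for some word, and Lemma 2 applies. Otherwise $\Lambda_j\in\mathcal Q$ has probability at most $|\mathcal Q|/(2^h-1)\le1/(\kappa+1)$, and (4) applies. This proves b).

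For c), always present the last token, and repeat a period made of $\mathsf{reset}$, a word $\mathbf a$, and $m$ copies of $\mathsf{hold}$. By (8), the error sequences of different periods are i.i.d. Their mean over one period tends to $\Psi(\mathbf a)$ as $m\to\infty$. The law of large numbers and Lemma 2 finish the proof. ∎

Suppose coordinate $l$ is at most $1/2$ throughout $K$. By b), bit $l$ of the hint is then a maximum a posteriori estimate of $\theta_{j,l}$. Every function $\hat\theta$ of the seed and all answers therefore satisfies

$$P(\hat\theta\ne\theta_{j,l})\ge\mathbb E[E_{j,l}]. \tag{9}$$

### A. Construction

Let $f$ be admissible and not identically zero. Choose integers $b\ge\max f$ and $\Delta>D_0$ such that $f$ is constant on $[\Delta,\infty)$. The set

$$K=\Big\{\Big(\frac Rb,\frac D{2\Delta}\Big):\ D_0\le D\le\Delta,\ \ 0\le R\le f(D)\Big\}$$

is enumerable, and its second coordinate is at most $1/2$. Define a system as follows.

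- The state is $S_i=V_i$.
- The input consists of a query and a data word $A_i\in\{0,1\}^b$.
- The feedback $Z_i$ is the answer (7).
- The output is $Y_i=A_i$ if $E_{i,1}=1$. Otherwise it is a fresh uniform word.
- The reconstruction is one bit, and $d(S_i,\hat s)=2\Delta\cdot\mathbf 1\{\hat s\ne\theta_{i,2}\}$.

### B. Converse

Every encoder is an observer with seed $W$. Fano's inequality gives

$$\begin{aligned}
nR&\le I(W;Y^n|S^n)+n\epsilon_n\\
&\overset{(a)}\le\sum_{i=1}^n\big(b-H(Y_i|X_i,S_i)\big)+n\epsilon_n\\
&\overset{(b)}=b\sum_{i=1}^n\mathbb E[E_{i,1}]+n\epsilon_n,
\end{aligned} \tag{10}$$

where (a) uses the chain rule and the Markov chain $(W,Y^{i-1},S^n)-(X_i,S_i)-Y_i$; (b) holds because $(X_i,S_i)$ determines $E_{i,1}$.

By (9), the distortion is at least $\frac{2\Delta}n\sum_i\mathbb E[E_{i,2}]$. By Lemma 3b) and convexity, $\frac1n\sum_i\mathbb E[E_i]$ lies in $K$. Since $K$ is compact, every achievable pair satisfies $R\le be_1$ and $D\ge2\Delta e_2$ for some $e\in K$. Hence $D\ge D_0$ and $R\le f(2\Delta e_2)\le f(D)$.

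### C. Achievability

Fix a point $e$ and an observer as in Lemma 3c).

*a) Codebook generation:* Draw $2^{nR}$ independent uniform data sequences.

*b) Encoding:* Send the data sequence of the message together with the observer's queries.

*c) Decoding:* The queries do not depend on the message, so the decoder computes all queries and errors from $S^n$. It looks for the unique codeword that agrees with $Y^n$ in the slots with $E_{i,1}=1$.

*d) Estimation:* Output the second bit of each hint.

*e) Analysis:* A wrong codeword agrees with $m$ given bits with probability $2^{-m}$. The number of delivered bits per slot tends to $be_1$, so the error probability vanishes for $R<be_1$. The distortion does not depend on the codebook and tends to $2\Delta e_2$.

The points $e$ are dense in $K$ and the achievable set is closed. We conclude that $D_{\min}=D_0$ and $C=f$.

If $f\equiv0$, build the system for the constant function $1$ on $[D_0,\infty)$ and replace $Y$ by a constant. The distortion analysis is unchanged. This completes the proof of Theorem 1. ∎

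## IV. A Fixed Channel with Perfect Feedback

The channel of Section III depends on $f$, and its feedback differs from its output. We now fix one channel and take $Z=Y$, as in the examples of [1].

The *two-band channel* has input $X=(J,A)\in\{0,1\}^2$, where $J$ selects a band and $A$ is a data bit. Its state is $S=(S(0),S(1))\in\{0,1,*\}^2$. Each band either carries an interference bit or is jammed:

$$Y=Z=\begin{cases}A\oplus S(J)&\text{if }S(J)\ne *,\\ \text{a fresh fair bit}&\text{if }S(J)=*.\end{cases}$$

The distortion is $d(s,\hat s)=\mathbf 1\{s\ne\hat s\}$.

**Theorem 2.** *Let $f$ be admissible and constant on $[1,\infty)$, with $D_0<1$ and $0<\max f\le1$. There is a Markov system on the two-band channel with $D_{\min}=\frac18+\frac{D_0}{40}$ and*

$$C\Big(\frac18+\frac D{40}\Big)=\frac78+\frac{f(D)}{40}\qquad\text{for all }D\ge D_0 .$$

Every nonzero admissible function meets these assumptions after a rational scaling of the axes.

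For the proof, we use the chain (6) for the enumerable set

$$K=\Big\{\Big(\frac{1-R}4,\frac{R+D}4\Big):\ D_0\le D\le1,\ \ 0\le R\le f(D)\Big\}\subset\big[0,\tfrac12\big]^2. \tag{11}$$

We call $N_i=Y_i\oplus A_i$ the *reading* in slot $i$. Everything the transmitter sees is a function of $W$ and the readings.

### A. State Process

List the answers (7) to all possible queries in an array with one row per query and one *cell* per bit. At time $j$, the values of the cells are functions of $V_j$.

Choose an even $M$ such that $M/2$ bits can describe a permutation of the labels, and such that $M$ is at least the number of ordered pairs of cells in different rows. Assign such a pair to each of $M$ slots, using every pair at least once.

The state sequence is a concatenation of frames. Frame $j$ has the following five parts. The letter $B$ denotes a fair bit drawn afresh in each slot.

1. *Table* ($M$ slots). Each cell gets one *share* for each slot whose pair contains it. Independently for each cell, the shares are uniform bits subject to their sum modulo 2 being the value of the cell. In each slot, $S(0)$ is the share of the first cell and $S(1)$ is the share of the second.
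2. *Record* ($M$ slots). Split each of the $M/2$ bits describing $\pi_j$ into two *record bits*: a fresh fair bit, and its sum with the original. A record bit $0$ gives the state $(B,B)$, and a record bit $1$ gives $(*,*)$.
3. *Steering* ($M$ slots). The state is $(B,*)$ if $\theta_{j,1}=0$, and $(*,B)$ otherwise.
4. *Sensing* ($M$ slots). The state is $(B,B)$ if $\theta_{j,2}=0$, and $(*,*)$ otherwise.
5. *Marker.* The state $(0,0)$ is repeated $6M-2$, $6M-1$, or $6M$ times with equal probability. One state $(1,1)$ follows.

The mean frame length is $10M$. Let the frame ends form a stationary renewal process, independent of all other variables, and give index $1$ to the frame containing slot $1$. The state process is then stationary.

A frame ends exactly where $(1,1)$ follows $4M$ copies of $(0,0)$. Indeed, any other $(1,1)$ lies within $4M$ slots of the previous frame end. For the same reason, a frame ends exactly where a reading $1$ follows $4M$ readings $0$, whatever the inputs.

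The last $25M$ states therefore determine the unfinished frame $j$ and the record of $\pi_{j-1}$. Given these, the future is independent of the rest of the past. So the states form a Markov chain of order $25M$ with rational transition probabilities. It is irreducible because frames two or more apart are generated from disjoint independent variables. It is aperiodic because the frame lengths include consecutive integers.

### B. Converse

The proof of (10) gives

$$nR\le\sum_{i=1}^nP\big(S_i(J_i)\ne*\big)+n\epsilon_n. \tag{12}$$

Condition on the frame ends. Extend the code to whole frames by dummy inputs whose feedback is ignored. This adds $O(M)$ slots. We first show that an observer can simulate the readings.

Marker readings are known. A reading in parts 2–4 is either $B$ or channel noise. It is thus a fair bit independent of the earlier readings, the chain, the shares, and the record bits, and a private coin simulates it.

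Call a cell *exhausted* once all its shares have been read. Given the chain and the earlier readings, a table reading is a fair bit unless it exhausts a cell. In that case it is the value of the cell plus the shares of that cell already read. Two cells in different rows have a common slot, in which only one share is read. So all exhausted cells of a frame lie in one row.

The observer uses private coins until a cell is about to be exhausted. It then queries that row and uses the answer for every exhausting reading of the frame, continuing with coins for the others. If no cell is exhausted, it makes a fixed query at the end of the table. With $W$ and the coins as its seed, it reproduces the joint law of $W$, the readings, the chain, and the record bits.

Next we show that the unread share of any given table slot is a fair bit independent of $W$ and all readings. Take one extra reading of that share, and withhold it from the encoder. Two cells in different rows have at least two common slots, so they still cannot both be exhausted. The simulation therefore still applies.

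Each reading outside the markers is now an unused coin, or an unused answer bit plus earlier readings. Which one is used depends only on $W$ and the earlier readings. By Lemma 3a), the coins and answer bits are i.i.d. fair and independent of $W$. Hence so are these readings, including the extra one. This proves the claim.

Write $e=\mathbb E[E_j]$, which lies in $K$ by Lemma 3b). A slot of frame $j$ satisfies the following bounds.

| Part | Mean length | $P(S_i(J_i)\ne*)$ at most | Distortion at least |
|---|---|---|---|
| Table | $M$ | $1$ | $1/2$ |
| Record | $M$ | $1/2$ | $1/2$ |
| Steering | $M$ | $1-e_1$ | $e_1$ |
| Sensing | $M$ | $1/2$ | $e_2$ |
| Marker | $6M$ | $1$ | $0$ |

The first row follows from the claim. The second holds because each single record bit is fair and independent of $W$ and the readings. In the third row, the chosen band is clear only if $J_i=\theta_{j,1}$, and a correct estimate of $S_i$ determines $\theta_{j,1}$. Both entries thus follow from (9). In the fourth row, $\theta_{j,2}$ is fair and a correct estimate determines it, so (9) applies again.

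Sum over the slots and average over the frame ends. The expected number of frames is $n/(10M)+o(n)$, and $K$ is convex and compact. With (12), every achievable pair $(R',D')$ satisfies

$$R'\le\frac{9-e_1}{10},\qquad D'\ge\frac{1+e_1+e_2}{10} \tag{13}$$

for some $e\in K$. In the parameters of (11), the right sides equal $\frac78+\frac R{40}$ and $\frac18+\frac D{40}$. This proves the converse.

### C. Achievability

Fix a point $e$ and an observer as in Lemma 3c).

*a) Encoding:* The data bits come from a uniform random codebook. The encoder uses band $0$ until it detects a frame end, which takes $O(M)$ slots. In each later table it reads every share of the row that the observer queries. This is possible because no slot contains two cells of one row. It thereby learns the answer. In the steering part it selects the band named by the first hint bit. In all remaining slots it uses band $0$.

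*b) Decoding:* The band choices depend only on the frame ends and the table readings, so the decoder computes them from $S^n$. It recovers $A_i=Y_i\oplus S_i(J_i)$ whenever the chosen band is clear, and it decodes as in Section III-C.

*c) Estimation:*

- In the table, use $N_i$ for the chosen band and $0$ for the other.
- In the record, use $(*,*)$.
- In the steering part, use $N_i$ for the chosen band and $*$ for the other.
- In the sensing part, use $(*,*)$ if the second hint bit is $1$, and $(N_i,N_i)$ otherwise.
- In the marker, use $(N_i,N_i)$.

*d) Analysis:* A steering slot is clear and correctly estimated exactly when $E_{j,1}=0$. A sensing slot is correctly estimated exactly when $E_{j,2}=0$. By Lemma 3c) and the law of large numbers, the fraction of clear slots and the average expected distortion in each part tend to the tabulated values. So (13) is achieved with equality for a dense set of $e\in K$. This completes the proof of Theorem 2. ∎

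## V. Numerical Method

For each $n$, (3) is a convex program of the type solved in [1, Sec. IV], with strategies as input letters. Lemma 1 gives convergence but no stopping rule. A standard pilot argument supplies one if some input reveals the state.

**Proposition 1.** *Consider a Markov system of order $k\ge1$ with an input $x^\star$ for which $Z$ determines $S$. For $n>2k$ and $D\ge D_{\min}$,*

$$C(D)\le C_n\Big(D+\frac{2k\,d_{\max}}n\Big)+\frac{2k}n\log|\mathcal Y|. \tag{14}$$

*Proof.* Cut a long code into blocks of length $n$. In one block, let $S^-$ and $S^+$ be the first and last $k$ states. Let $S^\circ,Y^\circ,Z^\circ$ refer to the remaining inner slots. Let $T$ be the strategy for these slots that the message and the earlier feedback prescribe. Given $S^-$, it is independent of $(S^\circ,S^+)$.

By the chain rule, the inner slots contribute at most

$$H(Y^\circ|S^-,S^\circ)-H(Y^\circ|T,S^\circ)=I(T;Y^\circ|S^-,S^\circ)$$

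to the mutual information in Fano's inequality. By (2), the posterior of $S^\circ$ given the message, all feedback, and all other states depends only on $(T,Z^\circ,S^-,S^+)$.

Now consider a random strategy of length $n$ that sends $x^\star$ in the $2k$ outer slots and draws its inner strategy from $P_{T|S^-}$. It reproduces the joint law of these variables, and its estimator knows $S^-$ and $S^+$. On the inner slots it thus has at least as much information and at most as much distortion as the code. The outer slots account for at most $2k\log|\mathcal Y|$ bits and total distortion $2k\,d_{\max}$. Averaging over the blocks and using the concavity and right-continuity of $C_n$ gives (14). ∎

Apply (14) at $D-2k\,d_{\max}/n$ and use the concavity of $C$. For $D>D_{\min}$ and $n>2k$ with $2k\,d_{\max}/n\le D-D_{\min}$, this yields

$$0\le C(D)-C_n(D)\le\frac{2k\log|\mathcal Y|}n\Big(1+\frac{d_{\max}}{D-D_{\min}}\Big). \tag{15}$$

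The binary channel $Y=Z=SX$ of [1] meets the assumption with $x^\star=1$. In every Markov system on that channel, $C(D)$ is therefore a computable number for each rational $D>D_{\min}$.

## VI. Examples

Each function $f$ below is an exact tradeoff for a one-dependent chain by Theorem 1. By Theorem 2, a shifted and scaled copy is a tradeoff of the two-band channel.

### A. Gain over Time Sharing

Time sharing between the two ends of a tradeoff gains rate linearly in $\epsilon=D-D_{\min}$. For i.i.d. states and finite alphabets, a joint design improves this order by at most a logarithm:

$$C(D_{\min}+\epsilon)-C(D_{\min})=O\big(\epsilon\log(1/\epsilon)\big).$$

Indeed, a feasible $P_X$ in (1) puts mass $O(\epsilon)$ on the inputs that do not minimize the distortion. Moving this mass changes $I(X;Y|S)$ by $O(\epsilon\log(1/\epsilon))$. The binary example of [1] attains this order.

With memory, we may take $D_0=0$ and $f(D)=\min(D,1)^\alpha$ for any rational $\alpha\in(0,1)$. The joint design then beats time sharing by the factor $\epsilon^{\alpha-1}$. The exponent comes arbitrarily close to $-1$, which no bounded curve can pass.

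### B. A Tradeoff without a Single-Letter Formula

Let $q_1,q_2,\dots$ be a computable list of the rationals in $(0,1)$. Take $D_0=0$ and

$$f(D)=\sum_{i\ge1}2^{-i}\min(D,q_i).$$

This function is computable and admissible, and it has a corner at every $q_i$.

Consider any formula built from finitely many maximizations and minimizations over pmfs on fixed finite alphabets. Let its objective and constraints use entropies, expectations, arithmetic operations, $D$, and arbitrary real constants. Such a formula defines a function in the ordered field of real numbers with exponentiation. This structure is o-minimal [17], and a function of one variable that is definable in an o-minimal field is differentiable outside a finite set [18, Ch. 7].

So no such formula equals $f$. Neither auxiliary variables of bounded cardinality nor any fixed number of letters can extend (1) to this one system.

### C. A Tradeoff with Uncomputable Values

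Let $\Omega$ be the sum of $4^{-i}$ over the indices $i\ge1$ of the Turing machines that halt on empty input. A program can approximate $\Omega$ from below, but computing it would decide the halting problem. Take

$$D_0=\tfrac12-\Omega,\qquad f(D)=\Omega+\min\big(D-\tfrac12,\,0\big).$$

This function is admissible. In the resulting systems, $D_{\min}$ is uncomputable, and so is $C(D)$ at every rational $D>D_{\min}$. At each such $D$, the values $C_n(D)$ converge to $C(D)$, but no computable error bound tending to zero holds. In particular, (15) fails for the two-band channel, and the channel $Y=SX$ cannot replace it in Theorem 2.

## References

[1] M. Kobayashi, G. Caire, and G. Kramer, "Joint state sensing and communication: Optimal tradeoff for a memoryless case," in *Proc. IEEE ISIT*, 2018, arXiv:1805.05713.

[2] M. Ahmadipour, M. Kobayashi, M. Wigger, and G. Caire, "An information-theoretic approach to joint sensing and communication," arXiv:2107.14264.

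[3] Y. Chen, T. Oechtering, M. Skoglund, and Y. Luo, "On general capacity-distortion formulas of integrated sensing and communication," arXiv:2310.11080.

[4] H. Nikbakht, M. Wigger, S. Shamai, and H. V. Poor, "A memory-based reinforcement learning approach to integrated sensing and communication," arXiv:2412.01077.

[5] C. P. Lindstrom and M. R. Bloch, "Rate distortion approach to joint communication and sensing with Markov states: Open loop case," arXiv:2501.15652.

[6] M. Bakhshizadeh Mohajer, L. Barletta, A. Dytso, and G. Caire, "Fundamental limits of dynamic tracking and communication: A stationary policy formulation," arXiv:2609.36143.

[7] H. Permuter, T. Weissman, and A. Goldsmith, "Finite state channels with time-invariant deterministic feedback," arXiv:cs/0608070.

[8] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," arXiv:1601.06101.

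[9] A. Grigorescu, H. Boche, R. F. Schaefer, and H. V. Poor, "Capacity of finite state channels with feedback: Algorithmic and optimization theoretic properties," arXiv:2201.11639.

[10] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[11] A. Salomaa and M. Soittola, *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.

[12] R. Freivalds, "Probabilistic two-way machines," in *Proc. MFCS*, 1981.

[13] J. Kilian, "Founding cryptography on oblivious transfer," in *Proc. ACM STOC*, 1988.

[14] G. Brassard, C. Crépeau, and J.-M. Robert, "Information theoretic reductions among disclosure problems," in *Proc. IEEE FOCS*, 1986.

[15] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[16] Y. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[17] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

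[18] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
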